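\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\abs}[1]{|#1|}
\newcommand{\fpt}{\textsf{FPT}}
\newcommand{\wa}{\textsf{W[1]}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\bd}{\textsc{BDS}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\EPP}[3]{\begin{center}\begin{tabularx}{0.98\textwidth}{lX}
\toprule \multicolumn{2}{l}{\textsc{#1}}\\ \midrule
\textbf{Input:} & #2\\ \textbf{Question:} & #3\\ \bottomrule
\end{tabularx}\end{center}}

\begin{document}

\title{Candidate Control with Few Voters for SAV, NSAV, and PAV Is Equivalent to a Bounded Version of Hilbert's Tenth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang asked whether control by adding or deleting candidates in approval-based multiwinner voting is fixed-parameter tractable (\fpt) with respect to the number of voters. We classify the constructive and destructive problems for six standard nonsequential rules. For approval voting, Chamberlin--Courant voting, and minimax approval voting, they are \fpt. For satisfaction, net-satisfaction, and proportional approval voting (SAV, NSAV, PAV), each is equivalent, under parameterized reductions, to deciding whether polynomial constraints have an integer solution in a given box. These twelve problems are therefore \fpt\ exactly if such constraints can be solved in time subexponential in the bit length of the bound, a question that we leave open. They are \np-hard for a constant number of voters when the numbers of identical candidates are written in binary. In the standard encoding they belong to \wa, but candidate control is not \wa-hard in the number of voters for any neutral rule unless the nonuniform nondeterministic exponential time hypothesis fails. Finally, control of SAV by unlimited cloning is undecidable: for every committee size in the destructive case, and for every committee size of at least two in the constructive case.
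\end{abstract}

\section{Introduction}

Many collective decisions are made by a small body that chooses from a long list. A jury shortlists applicants, or a panel selects proposals. Whoever prepares the list may influence the outcome by adding or removing candidates. Computational hardness has long been studied as a barrier against such control~\cite{BTT}, and candidate control is hard for most approval-based multiwinner voting (ABMV) rules~\cite{YangA,YangB}. The known reductions, however, use many voters, so they say little about a jury or a panel.

Yang~\cite{YangB} therefore asked whether candidate control becomes fixed-parameter tractable (\fpt) with respect to the number~$n$ of voters. There is a good reason to expect so. With~$n$ voters there are only~$2^n$ kinds of candidates, and the chair merely decides how many of each kind take part. Problems of this shape usually yield to integer linear programming with few variables. When they do not, one usually proves \wa-hardness.

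We show that, under complexity-theoretic assumptions, neither method can work for satisfaction approval voting (SAV), net-SAV (NSAV), or proportional approval voting (PAV). These rules compare sums of reciprocals of integers that the chair can influence, and a single such comparison can test an arbitrary system of polynomial equations. As a result, candidate control with few voters is equivalent to Hilbert's tenth problem with bounded unknowns. If the chair may clone candidates without limit, the bound disappears and control of SAV becomes undecidable.

\begin{table}[ht]
\caption{Constructive and destructive control by adding or deleting candidates, with respect to the number~$n$ of voters. \bd\ stands for \textsc{Bounded Diophantine Solvability}. The succinct encoding gives the numbers of identical candidates in binary. All hardness results hold with one distinguished candidate.}
\label{tab}
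\centering\small
\begin{tabular}{lll}\toprule
rules & standard encoding & succinct encoding\\ \midrule
AV, ABCCV, MAV & \fpt\ (Thm.~\ref{thm-fpt}) & \fpt\ (Thm.~\ref{thm-fpt})\\ \midrule
SAV, NSAV, PAV & equivalent to \bd, & \np-hard for constant $n$\\
 & in \wa\ (Thm.~\ref{thm-main}) & (Cor.~\ref{cor-succinct})\\ \midrule
every neutral rule & not \wa-hard, assuming & \\
 & nonuniform NETH (Thm.~\ref{thm-neutral}) & \\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works and Our Main Contributions}

Constructive control goes back to Bartholdi, Tovey, and Trick~\cite{BTT}, destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR}, and multiwinner control to Meir et al.~\cite{MPRZ}. The closest works are two papers by Yang. The first~\cite{YangA} shows that constructive candidate control is \fpt\ with respect to~$n$ plus the number of added or deleted candidates. It lists the parameter~$n$ alone as open for SAV, NSAV, PAV, approval-based Chamberlin--Courant voting (ABCCV), and minimax approval voting (MAV). The second~\cite{YangB} treats destructive control and sequential rules, and poses the question again. Candidate control with few voters has also been studied for ranking-based rules by Chen et al.~\cite{CFNT}, and for greedy participatory budgeting rules by Schierreich and Sornat~\cite{SS}. Cloning has been studied for ranking-based rules in~\cite{EFS,NR}.

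The complexity of Diophantine equations with bounded unknowns was investigated by Adleman and Manders~\cite{AM,MA}. The best-known problems believed to lie strictly between \fpt\ and the \wa-hard problems are miniaturized versions of classical problems~\cite{DEFPR}. Our results supply candidates for this status whose definitions involve no miniaturization.

Our main contributions are as follows (see also Table~\ref{tab}).
\begin{enumerate}
\item[(1)] For SAV, NSAV, and PAV, we prove that all four candidate control problems, parameterized by~$n$, are equivalent to \textsc{Bounded Diophantine Solvability}. An \fpt-algorithm for any one of them would solve every fixed Diophantine equation, with unknowns and parameters at most~$H$, in time $O(H^{\varepsilon})$ for all $\varepsilon>0$. For approval voting (AV), ABCCV, and MAV, we give \fpt-algorithms.
\item[(2)] We prove that neutrality alone rules out \wa-hardness with respect to~$n$ under many-one reductions, unless the nonuniform nondeterministic exponential time hypothesis fails. The proof adapts a covering argument of Fortnow and Santhanam~\cite{FS}.
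\item[(3)] We determine for every committee size~$k$ whether control of SAV by unlimited cloning is decidable. The only decidable case is constructive control with $k=1$.
\end{enumerate}

\section{Preliminaries}

We use standard notions of parameterized complexity~\cite{Cygan}. All reductions are many-one. For a vector~$x$ and a set~$S$ of indices, let $x_S=\sum_{i\in S}x_i$, and let~$\abs{x}$ be the sum of all entries of~$x$. Let $[i]=\{1,\dots,i\}$.

\subsection{Approval-Based Multiwinner Voting}

An election $(C,V)$ has a set~$C$ of candidates and a multiset~$V$ of~$n$ votes, each a subset of~$C$. Given $k\le\abs{C}$, an ABMV rule returns a nonempty collection of $k$-subsets of~$C$, the winning $k$-committees. A rule is \emph{neutral} if it commutes with every renaming of the candidates. The six rules below are neutral.

\begin{description}
\item[AV, SAV, NSAV] The score of a candidate~$c$ is, respectively,
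\[
\sum_{v\in V:\,c\in v}1,\qquad \sum_{v\in V:\,c\in v}\frac1{\abs v},\qquad
\sum_{v\in V:\,c\in v}\frac1{\abs v}-\sum_{v\in V:\,c\notin v}\frac1{\abs{C\setminus v}}.
\]
The $k$-committees of maximum total score win.
\item[PAV, ABCCV] The $k$-committees~$W$ maximizing $\sum_{v\in V}\omega(\abs{v\cap W})$ win, where $\omega(i)=\sum_{j=1}^i 1/j$ for PAV and $\omega(i)=\min\{1,i\}$ for ABCCV.
\item[MAV] The $k$-committees~$W$ minimizing $\max_{v\in V}(\abs{v\setminus W}+\abs{W\setminus v})$ win.
\end{description}

Under the first three rules, a candidate \emph{beats} another if its score is strictly higher. A candidate is in no winning $k$-committee if and only if at least~$k$ candidates beat it. It is in all of them if and only if it beats all but at most $k-1$ of the other candidates.

\subsection{Problem Formulations}

We follow~\cite{YangA,YangB}. Let~$\varphi$ be an ABMV rule.

\EPP{Constructive Control by Adding Candidates (CCAC-$\varphi$)}
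{An election $(C\cup D,V)$ with registered candidates~$C$ and unregistered candidates~$D$, a nonempty set $J\subseteq C$, and integers $k\le\abs C$ and $\ell\le\abs D$.}
{Is there $D'\subseteq D$ with $\abs{D'}\le\ell$ such that every winning $k$-committee of the election restricted to $C\cup D'$ contains~$J$?}

\EPP{Constructive Control by Deleting Candidates (CCDC-$\varphi$)}
{An election $(C,V)$, a nonempty set $J\subseteq C$, and integers $k\le\abs C$ and $\ell\le\abs C-k$.}
{Is there $C'\subseteq C\setminus J$ with $\abs{C'}\le\ell$ such that every winning $k$-committee of the election restricted to $C\setminus C'$ contains~$J$?}

The destructive problems DCAC-$\varphi$ and DCDC-$\varphi$ ask instead that every winning $k$-committee be disjoint from~$J$. These four are the \emph{candidate control problems}. The members of~$J$ are \emph{distinguished}, a choice of~$D'$ or~$C'$ within the budget~$\ell$ is an \emph{action}, and~$m$ is the total number of candidates.

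The \emph{type} of a candidate records which votes approve it and whether it is distinguished, unregistered, or neither. There are $3\cdot2^n$ types. The \emph{succinct encoding} of an instance lists~$k$,~$\ell$, and the number of candidates of each type in binary. For a neutral rule, it determines the answer. Unless we say otherwise, instances are in the standard encoding, which lists every candidate.

\subsection{Useful Hardness Problems}

The following problem is always parameterized by the length~$\abs\psi$ of the formula.

\EPP{Bounded Diophantine Solvability (BDS)}
{A Boolean combination $\psi(u,y)$ of inequalities between integer polynomials in $u_1,\dots,u_e,y_1,\dots,y_d$, an integer $H\ge1$ in unary, and $a\in\{0,\dots,H\}^e$.}
{Is there $y\in\{0,\dots,H\}^d$ such that $\psi(a,y)$ holds?}

We call the~$y_i$ \emph{unknowns}. A \emph{quadratic system} is a conjunction of equations $P_j(u,y)=0$, each of total degree at most two in $(u,y)$. The next lemma is the standard simulation of long arithmetic by short arithmetic.

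\begin{lemma}\label{lem-digits}
From~$\psi$ and $t\ge1$ one can compute a quadratic system~$\Sigma$, with at most six unknowns per equation, that has the following property. Let $B\ge2$ and $H<B^t$, and let~$a'$ consist of~$B$ and the~$t$ base-$B$ digits of each of $H,a_1,\dots,a_e$. Then $(\psi,H,a)$ and $(\Sigma,B,a')$ are equivalent instances of \bd.
\end{lemma}

\begin{proof}
Add the conditions $y_i\le H$ to~$\psi$. Rewrite the result as a Boolean combination of atoms $P<P'$, where~$P$ and~$P'$ have nonnegative coefficients. Evaluate these polynomials by additions and multiplications, starting from~$0$,~$1$, and the arguments. If the arguments are below~$B^t$, all intermediate values are below~$B^{t'}$, where~$t'$ is computable from~$\psi$ and~$t$.

Represent each~$y_i$ by~$t$ unknown digits, and introduce an unknown for every digit and carry of the schoolbook evaluation with~$t'$ digits. An unknown~$\alpha$ is forced to be a digit by $\alpha+\alpha'+1=B$, where~$\alpha'$ is new. Each step of the evaluation is an equation $\alpha\beta+\gamma+\delta=\eta+B\zeta$, which determines the digits~$\eta$ and~$\zeta$. The truth value of $P<P'$ is the last borrow in the subtraction $P-P'$, whose steps have the form $\alpha+B\zeta=\beta+\gamma+\eta$. Negation and conjunction are expressed by $\zeta+\zeta'=1$ and $\zeta\zeta'=\zeta''$. Finally, we require the truth value of the whole formula to be~$1$.
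\end{proof}

Taking $t=1$ and $B=H+1$ reduces \bd\ to its restriction to quadratic systems.

We use two classical results. Deciding whether $\alpha y_1^2+\beta y_2=\gamma$ has a solution in natural numbers, for positive integers $\alpha,\beta,\gamma$ given in binary, is \np-complete~\cite{MA}. Deciding whether an integer polynomial has a root in natural numbers (Hilbert's tenth problem) is undecidable~\cite{Mat}.

By \emph{nonuniform NETH} we mean the following hypothesis: for some $\varepsilon>0$, the unsatisfiable 3-CNF formulas with~$s$ variables are not recognized by nondeterministic circuits of size $O(2^{\varepsilon s})$. It is the 3-CNF analogue of the nonuniform nondeterministic strong exponential time hypothesis of Carmosino et al.~\cite{CGIMPS}. Only Theorem~\ref{thm-neutral} uses it.

\section{Testing Equations with Harmonic Sums}

A \emph{harmonic sum} in the variables~$x$ is a finite sum of \emph{terms} $\pm1/(b+x_S)$, where the \emph{constant}~$b$ is a nonnegative integer and~$S$ is a set of indices. Terms may be repeated. Each term will later become a vote. Since a vote counts each candidate at most once, it is essential that the coefficients in the denominators are~$0$ or~$1$.

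We use two building blocks. The first tests equality of positive numbers:
\begin{equation}\label{eq-eq}
\Eq(\alpha,\beta)=\frac1\alpha+\frac1\beta-\frac4{\alpha+\beta}=\frac{(\alpha-\beta)^2}{\alpha\beta(\alpha+\beta)}.
\end{equation}
The second approximates a product. For $z>0$ and $s_1,\dots,s_j\ge0$, let
\begin{equation}\label{eq-K}
K(z;s_1,\dots,s_j)=\sum_{S\subseteq[j]}\frac{(-1)^{\abs S}}{z+s_S}
=\int_0^{s_1}\!\!\cdots\int_0^{s_j}\frac{j!\;dt_j\cdots dt_1}{(z+t_1+\dots+t_j)^{j+1}}.
\end{equation}
The integral shows that~$K$ is nondecreasing in each~$s_i$ and that
\begin{equation}\label{eq-Kbounds}
\frac{j!\,s_1\cdots s_j}{(z+s_1+\dots+s_j)^{j+1}}\le K(z;s_1,\dots,s_j)\le\frac{j!\,s_1\cdots s_j}{z^{j+1}}.
\end{equation}

Consider a quadratic system $P_j(u,y)=0$ and values~$a$ for~$u$. Let $Q=1-2\sum_jP_j^2$. Then $Q=1$ at solutions, and $Q\le-1$ at all other integer points. Write~$Q$ as a sum of~$A$ signed monomials, with repetitions, each a product of exactly four factors of the form~$1$,~$u_i$, or~$y_i$. For every unknown~$y_i$, introduce \emph{copies} $x_{i,1},\dots,x_{i,4}$. In each monomial, replace the $h$-th factor by $s_h=1$, $s_h=a_i$, or $s_h=x_{i,h}$, respectively. Let $F(z,x)$ be the sum of the resulting~$A$ expressions $\pm K(z;s_1,\dots,s_4)$. Different positions use different copies, so~$F$ is a harmonic sum in $(z,x)$. It has~$8A$ terms of each sign.

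Let $\bar x=(x_{i,1})_i$. Suppose that~$1$, all~$a_i$, and all copies lie in $[0,X]$, and that copies of the same unknown differ by at most~$\delta$. Replacing every copy by the first one changes a product $s_1s_2s_3s_4$ by at most $4\delta X^3$. By~\eqref{eq-Kbounds} and the inequality $(1+4X/z)^{-5}\ge1-20X/z$, we obtain
\begin{equation}\label{eq-approx}
\left|\frac{z^5F(z,x)}{24}-Q(a,\bar x)\right|\le4A\delta X^3+\frac{20AX^5}{z}.
\end{equation}

\begin{lemma}\label{lem-bounded}
Let $(\Sigma,H,a)$ be an instance of \bd\ where~$\Sigma$ is a quadratic system. There are positive integers $d,A,G$, computable from~$\Sigma$ alone, and a set of \emph{good} vectors in $\Omega=\{0,\dots,H\}^{4d}$ such that the following hold with $\ell=2dH$.
\begin{enumerate}
\item[(i)] A good vector exists if and only if $(\Sigma,H,a)$ is a Yes-instance. Every good vector~$x$ satisfies $\abs x=\ell$.
\item[(ii)] For every integer $T\ge40AH^5$ there is a harmonic sum~$\Phi$ with~$G$ terms, at least two of them positive, and with all constants in $[T,2T]$, such that $\Phi(x)\ge T^{-5}$ for good~$x$ and $\Phi(x)\le-T^{-5}$ for all other $x\in\Omega$.
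\end{enumerate}
The sum~$\Phi$ is computable in time $f(\abs\Sigma)\cdot(\log T)^{O(1)}$ for a computable function~$f$.
\end{lemma}

\begin{proof}
We may assume that~$\Sigma$ has an unknown. Append~$H$ to~$a$, and for every unknown~$y_i$ add an unknown~$y_i'$ and the equation $y_i+y_i'=H$. Let~$d$ be the new number of unknowns, so the entries of every solution sum to $dH/2$. Define~$Q$,~$A$, and~$F$ for the new system. Call $x\in\Omega$ good if the copies of each unknown agree and~$\bar x$ is a solution. This gives~(i). For~(ii), let
\[
\Phi(x)=F(T,x)-24\sum_{i=1}^d\sum_{h=2}^4\Eq(T+x_{i,1},\,T+x_{i,h}).
\]
If the copies of each unknown agree, then $\Phi(x)=F(T,x)$, and~\eqref{eq-approx} with $\delta=0$ and $X=H$ gives $\abs{T^5\Phi(x)/24-Q(a,\bar x)}\le1/2$. The claimed bounds follow. Otherwise, one of the $\Eq$-expressions is at least $1/(16T^3)$ by~\eqref{eq-eq}, while $F(T,x)\le24AH^4/T^5\le T^{-4}$ by~\eqref{eq-Kbounds}. Hence $\Phi(x)\le T^{-4}-\frac32T^{-3}\le-T^{-5}$.
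\end{proof}

If the unknowns are unbounded, no constant~$T$ is large enough. We then let the chair choose~$z$ and penalize every choice that is too small.

\begin{lemma}\label{lem-unbounded}
Fix an integer $b_0\ge1$. Given a harmonic sum~$\Phi$ with at least eight terms of each sign and all constants at least~$b_0$, it is undecidable whether $\Phi(x)>0$ for some vector~$x$ of positive integers.
\end{lemma}

\begin{proof}
By introducing unknowns for products and shifting all unknowns, Hilbert's tenth problem reduces to deciding whether a quadratic system without parameters~$u$ has a solution in integers greater than~$b_0$. Define~$Q$,~$A$, and~$F$ for such a system, and add a fifth copy~$x_{i,5}$ of every unknown. Let
\[
\Pi=\sum_iK(z;x_{i,1},\dots,x_{i,5})+\sum_i\sum_{h<h'}\Eq(x_{i,h},x_{i,h'}),\qquad \Phi_0=F-10^6A\,\Pi .
\]
If the copies of each unknown agree and~$\bar x$ is a solution, then~\eqref{eq-Kbounds} and~\eqref{eq-approx} show that $z^5\Phi_0\to24$ as $z\to\infty$.

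Now let~$z$ and all copies be positive integers such that~$\bar x$ is not a solution. We show that $\Phi_0<0$. Let~$X$ be the largest value of a copy, let $Y=\min\{X,z\}$, and let~$\delta$ be the largest difference between two copies of one unknown. Then
\begin{equation}\label{eq-pen}
\Pi\ge\frac{\delta^2}{2X^3}\qquad\text{and}\qquad\Pi\ge\frac{Y^5}{500z^6}.
\end{equation}
The first inequality follows from~\eqref{eq-eq}. For the second, consider an unknown with a copy equal to~$X$. If all its copies are at least $Y/2$, its $K$-expression is at least $120(Y/2)^5/(3.5z)^6\ge Y^5/(500z^6)$. Otherwise it has a copy $\alpha<Y/2$, and $\Eq(\alpha,X)\ge1/(8\alpha)\ge1/(4z)\ge Y^5/(4z^6)$.

If $X\ge z$, then $F\le8A/z$ and $\Pi\ge1/(500z)$, so $\Phi_0<0$. If $X<z$, the second inequality in~\eqref{eq-pen} gives $X^5/z\le500z^5\Pi$. Multiplying the two inequalities gives $(z^5\Pi)^2\ge\delta^2X^2z^4/1000$, and hence $\delta X^3\le32z^5\Pi$. By~\eqref{eq-approx},
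\[
z^5F\le-24+24\cdot10128\,A\,z^5\Pi,
\]
so again $\Phi_0<0$.

Finally, obtain~$\Phi$ from~$\Phi_0$ by substituting $\xi+b_0$ for every variable~$\xi$, including~$z$. Every denominator of~$\Phi_0$ contains a variable, so all constants of~$\Phi$ are at least~$b_0$.
\end{proof}

\section{Control by Adding or Deleting Candidates}

\subsection{Upper Bounds}

We describe an action by the vector~$\mu$ that counts the candidates of each type present afterwards. Whether~$\mu$ comes from an action is expressed by linear inequalities in~$\mu$ and the entries of the succinct encoding. Similarly, we describe a $k$-committee by an integer vector~$w$ with $0\le w\le\mu$ and $\abs w=k$, and we call such vectors \emph{feasible}. For a vote~$v$, let $w(v)$ be the sum of~$w$ over the types approved by~$v$. Let $w(J)$ be the sum over the distinguished types. The action succeeds if and only if every optimal feasible~$w$ satisfies $w(J)=\tau$, where $\tau=\abs J$ in the constructive case and $\tau=0$ in the destructive case.

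For three of the rules, linear arithmetic suffices. Presburger arithmetic has previously been applied to strategic problems in elections by Kouteck\'y and Talmon~\cite{KT}.

\begin{theorem}\label{thm-fpt}
For AV, ABCCV, and MAV, the four candidate control problems are \fpt\ with respect to~$n$. This holds even in the succinct encoding.
\end{theorem}

\begin{proof}
The score of~$w$ is $\sum_vw(v)$, $\sum_v\min\{1,w(v)\}$, and $\max_v(\mu(v)+k-2w(v))$, respectively. Hence the existence of a successful action is expressed by a formula of Presburger arithmetic that depends only on~$n$, and whose free variables are the entries of the succinct encoding. Presburger arithmetic has effective quantifier elimination~\cite{Cooper}. So, in time depending only on~$n$, we obtain an equivalent Boolean combination of linear inequalities and congruences, which we evaluate on the input.
\end{proof}

\begin{theorem}\label{thm-member}
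For SAV, NSAV, and PAV, each of the four candidate control problems, parameterized by~$n$, has a parameterized reduction to \bd.
\end{theorem}

\begin{proof}
Let~$a$ be the succinct encoding, and let $H=m$. It suffices to express success by a formula, possibly with further unknowns in $\{0,\dots,m\}$, that is computable from~$n$.

For SAV and NSAV, the score of a type that is present is a signed sum of reciprocals of positive linear functions of~$\mu$. Comparing two such types is thus a polynomial inequality. Success is a Boolean combination of these comparisons and linear inequalities: for each distinguished type that is present, we branch over the sets of types with higher and with equal score, and compare their total sizes with~$k$.

For PAV, we need a local test of optimality. Consider the lattice of vectors $\hat g=(g,(g(v))_{v\in V})$, where~$g$ is an integer vector indexed by the types whose entries sum to zero. Its Graver basis~$\mathcal G$ is a finite subset of the lattice, computable from~$n$, such that every lattice vector is a sum of elements of~$\mathcal G$ that lie in the same closed orthant as that vector~\cite[Chapter~3]{Onn}. Let $\mathrm{sc}(w)$ be the PAV score of~$w$. We claim that an action succeeds if and only if there is a feasible~$w$ with $w(J)=\tau$ such that
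\begin{quote}
$(*)$ whenever $\hat g\in\mathcal G$ and $w+g$ is feasible, $\mathrm{sc}(w+g)\le\mathrm{sc}(w)$, and the inequality is strict if $g(J)\ne0$.
\end{quote}

$(\Rightarrow)$ Every optimal~$w$ has these properties.

$(\Leftarrow)$ Let~$w'$ be feasible, and decompose $w'-w=\sum_ig_i$ as above. Each $w+g_i$ lies between~$w$ and~$w'$ in every coordinate, so it is feasible. For each vote~$v$, the numbers $g_i(v)$ are all nonnegative or all nonpositive. Since~$\omega$ is concave,
\[
\mathrm{sc}(w')-\mathrm{sc}(w)\le\sum_i\bigl(\mathrm{sc}(w+g_i)-\mathrm{sc}(w)\bigr)\le0 .
\]
If $w'(J)\ne\tau$, then $g_i(J)\ne0$ for some~$i$. The last inequality is then strict, so~$w'$ is not optimal.

For fixed~$g$, the difference $\mathrm{sc}(w+g)-\mathrm{sc}(w)$ is a fixed sum of $\sum_v\abs{g(v)}$ fractions of the form $\pm1/(w(v)+i)$. Their denominators are positive when~$w$ and $w+g$ are feasible. Hence~$(*)$ is a Boolean combination of polynomial inequalities in~$\mu$ and~$w$.
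\end{proof}

\subsection{Hardness for SAV and NSAV}\label{sec-sav}

All reductions from \bd\ start in the same way. By Lemma~\ref{lem-digits}, we may assume that the instance $(\Sigma,H,a)$ is quadratic. Apply Lemma~\ref{lem-bounded} with
\[
T=\max\{40AH^5,\ 26\ell,\ 4(G+40)H\}.
\]
For each of the~$4d$ variables of~$\Phi$, create a \emph{group} of~$H$ candidates. The groups have~$2\ell$ members in total, and the budget is~$\ell$. In the adding problems, the unregistered candidates are exactly the group members.

Given an action, let $x\in\Omega$ count the members of each group that are present afterwards, and let $j=\bigl|\abs x-\ell\bigr|\le\ell$. In the adding problems, $\abs x=\ell-j$. In the deleting problems, $\abs x=\ell+j$, and at most~$j$ candidates outside the groups are deleted. If $j\ge1$, then~$x$ is not good. Every good vector arises from some action. So in each reduction it suffices to prove that
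\begin{equation}\label{eq-goal}
\text{an action succeeds if and only if its vector~$x$ is good.}
\end{equation}
In each reduction,~$n$ will depend only on~$\Sigma$, and~$m$ will be at most $f(\abs\Sigma)\cdot H^{O(1)}$. We repeatedly use the fact that if two numbers are at least $T/2$ and differ by~$i$, their reciprocals differ by at most $4i/T^2$.

\begin{theorem}\label{thm-sav}
For SAV and NSAV, \bd\ has a parameterized reduction to each of the four candidate control problems parameterized by~$n$. This holds even if $\abs J=1$.
\end{theorem}

\begin{proof}
We first consider SAV. For DCDC, let
\[
\Psi(x)=\Phi(x)+20\left(\frac1{T+\abs x}-\frac1{T+\ell}\right),
\]
and for the other problems let $\Psi=\Phi$. Create candidates~$c^+$ and~$c^-$. Let $J=\{c^+\}$ in the constructive problems and $J=\{c^-\}$ in the destructive ones. For each term $\pm1/(b+x_S)$ of~$\Psi$, create a \emph{pad} of $b-1$ new candidates, and a vote approving~$c^\pm$, the groups in~$S$, and this pad.

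If only group members are added or deleted, these votes give~$c^+$ exactly $\Psi(x)$ more points than~$c^-$. After any action, each of them approves at least $T/2$ candidates. So together they give each candidate at most $2(G+40)/T\le1/(2H)$ points.

\medskip\noindent\emph{CCAC, DCAC, and DCDC.} Let $k=1$, and add the votes $\{c^+\}$ and $\{c^-\}$. The candidates~$c^\pm$ have score at least~$1$, and all others have score at most $1/2$. Hence an action succeeds if and only if~$c^+$ is present and beats~$c^-$. By Lemma~\ref{lem-bounded}, this proves~\eqref{eq-goal} for the adding problems, and for DCDC when $j=0$. For DCDC with $j\ge1$, each deleted pad member lowers a single denominator by one. If~$c^+$ is present, its score minus that of~$c^-$ is therefore at most
\[
\Phi(x)-\frac{20j}{4T^2}+\frac{4j}{T^2}\le\Phi(x)\le-T^{-5},
\]
and the action fails.

\medskip\noindent\emph{CCDC.} Let $k=\ell+1$, and for each group add a vote approving exactly this group. Each of the $\ell+j$ remaining group members has score at least $1/H$ and beats~$c^+$. So the action fails if $j\ge1$. Let $j=0$, so that only group members are deleted. If~$x$ is not good, then~$c^-$ also beats~$c^+$, and the action fails. If~$x$ is good, then~$c^+$ beats~$c^-$, and hence all pad members of negative terms. As there are at least two positive terms,~$c^+$ also beats the pad members of positive terms, by at least $1/(3T)$. So the action succeeds.

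\medskip
For NSAV, we add unapproved candidates, as in~\cite{YangB}. We create $\ell+2nT^5$ registered candidates whom no vote approves. After any action, every vote disapproves at least $2nT^5$ candidates. The NSAV score of a candidate is then its SAV score minus a number in $[0,T^{-5}/2]$. Every comparison used above holds with a difference of at least~$T^{-5}$, and so do the comparisons of~$c^\pm$ with the new candidates, whose SAV score is zero. Thus~\eqref{eq-goal} still holds.
\end{proof}

\subsection{Hardness for PAV}

Under PAV, a denominator counts the approved candidates who are \emph{elected}. We therefore force all groups and pads into the committee, and let the distinguished candidate compete with a reserve of candidates who fill the remaining seats.

\begin{theorem}\label{thm-pav}
For PAV, \bd\ has a parameterized reduction to each of the four candidate control problems parameterized by~$n$. This holds even if $\abs J=1$.
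\end{theorem}

\begin{proof}
We use the setup of Section~\ref{sec-sav}. Create a candidate~$p$ and a \emph{reserve} $R=R_1\cup R_2$, where $R_1$ and $R_2$ are disjoint sets of~$4\ell$ candidates each. Let $J=\{p\}$. Let $N_0=2\ell+1$ for CCAC, and $N_0=2\ell$ for the other problems. We use two kinds of votes, each vote having its own pad of new candidates.
\begin{itemize}
\item A \emph{$p$-vote for $b+x_S$} approves~$p$, the groups in~$S$, and a pad of size $b-1$.
\item An \emph{$R$-vote for $b+x_S$} approves~$R$, the groups in~$S$, and a pad of size $b-N_0$.
\end{itemize}
In the constructive problems, create a $p$-vote for the denominator of each positive term of~$\Phi$, and an $R$-vote for that of each negative term. In the destructive problems, exchange the two kinds. We call these~$G$ votes \emph{term votes}.

Next, let $M=64G+32$, and create~$M$ times the following three \emph{guard votes}, always with new pads.
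\begin{itemize}
\item For DCAC and CCDC: one $p$-vote for $T-\ell+\abs x$, and two $R$-votes for $2T-\ell+\abs x$.
\item For CCAC and DCDC: one $R$-vote for $T-\ell+\abs x$ and, for each $i\in[2]$, one \emph{$R_i$-vote} approving~$p$,~$R_i$, and a pad of size $T-\ell-1$.
\end{itemize}
Let $n_0=G+3M$. A \emph{block} is a group or a pad. For each block, create~$5n_0$ votes approving exactly this block. Finally, let~$k$ be the total size of the pads plus $\ell+N_0$. The conditions on~$k$ and~$\ell$ in the problem definitions are met.

Fix an action, and let $j'\le j$ be the number of pad members it deletes. After seating all block members who are present, the number of seats left is
\begin{equation}\label{eq-N}
N=N_0+\ell-\abs x+j'.
\end{equation}
We have $N\ge\ell$, and each~$R_i$ has at least~$N$ members present.

\begin{claim}\label{claim-blocks}
Every winning $k$-committee contains all block members who are present.
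\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-blocks}.} A $k$-committee omits at most $8\ell+1-N\le8\ell$ of the candidates present. Every pad starts with at least $T-4\ell$ members, of whom at most~$\ell$ are deleted. Hence every term vote and every guard vote approves at least $T-13\ell\ge T/2$ members of any $k$-committee. A $k$-committee that omits a block member contains a member of $R\cup\{p\}$. Exchanging the two loses at most $2n_0/T$. It gains at least $5n_0/(2T)$, because blocks have at most~$2T$ members. This proves the claim.
\medskip

From now on, we consider only committees that contain all block members present. Let~$\Delta$ be the best score of such a committee with~$p$ minus the best score of one without~$p$. The former has $N-1$ reserve members and the latter has~$N$. Let $\sigma=1$ in the constructive problems and $\sigma=-1$ in the destructive ones. By Claim~\ref{claim-blocks}, the action succeeds if and only if $\sigma\Delta>0$.

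A $p$-vote and an $R$-vote for $b+x_S$ whose pads have lost~$i$ members contribute
\[
\frac1{b+x_S-i}\qquad\text{and}\qquad-\frac1{b+x_S+(N-N_0)-i}
\]
to~$\Delta$, respectively, no matter which reserve members are elected. Note that $\abs{N-N_0}\le j$ and $i\le j$. So the term votes contribute exactly $\Phi(x)$ to $\sigma\Delta$ if $j=0$, and at most $\Phi(x)+8Gj/T^2$ in general.

\begin{claim}\label{claim-guard}
The guard votes contribute~$0$ to $\sigma\Delta$ if $j=0$, and at most $(4-M/8)j/T^2$ in general.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-guard}.} By~\eqref{eq-N}, an $R$-vote for $b+\abs x$ with an intact pad contributes $-1/(b+\ell+j')$ to~$\Delta$. Deletions from the pads of the $p$-votes and $R$-votes among the guard votes change their total contribution by at most $4j/T^2$. We distinguish four cases.
\begin{itemize}
\item \emph{DCAC.} The contribution to~$\Delta$ is $M\bigl(\frac1{T-j}-\frac1T\bigr)$. It is zero if $j=0$, and at least $Mj/T^2$ in general.

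\item \emph{CCDC.} Up to an error of $4j/T^2$, the contribution to~$\Delta$ is $M\bigl(\frac1{T+j}-\frac2{2T+j'}\bigr)$. This is zero if $j=0$. As $j'\le j$, it is at most $-Mj/(8T^2)$ in general.

\item \emph{CCAC.} No pad member is deleted. By concavity, both with and without~$p$ it is best to divide the reserve seats between~$R_1$ and~$R_2$ as evenly as possible. An $R_1$-vote and an $R_2$-vote then together contribute $1/(T-\ell+\lfloor N/2\rfloor)$ to~$\Delta$. As $N=2\ell+1+j$, the total contribution is $M\bigl(\frac1{T+\lceil j/2\rceil}-\frac1T\bigr)$. It is zero if $j=0$, and at most $-Mj/(4T^2)$ in general.

\item \emph{DCDC.} If $j=0$, the preceding argument with $N=2\ell$ gives contribution zero. In general, $N=2\ell-(j-j')$. Take a best committee without~$p$, choose~$i$ such that~$R_i$ holds at least half of the reserve seats, and replace a member of~$R_i$ by~$p$. The $R_i$-votes are unaffected, and each $R_{3-i}$-vote gains at least $1/(T-\ell+N/2)$. So the contribution to~$\Delta$ is at least
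\[
M\left(\frac1{T-(j-j')/2}-\frac1{T+j'}\right)-\frac{4j}{T^2}\ge\frac{Mj}{4T^2}-\frac{4j}{T^2}.
\]
\end{itemize}
Multiplying by~$\sigma$ proves the claim in each case.
\medskip

If $j=0$, then $\sigma\Delta=\Phi(x)$. If $j\ge1$, then $\sigma\Delta\le\Phi(x)+(8G+4-M/8)j/T^2=\Phi(x)<0$. By Lemma~\ref{lem-bounded}, this proves~\eqref{eq-goal}.
\end{proof}

\subsection{The Equivalence and Its Consequences}

\begin{theorem}\label{thm-main}
For SAV, NSAV, and PAV, each of the four candidate control problems, parameterized by~$n$, is equivalent to \bd\ under parameterized reductions and belongs to \wa. Moreover, the following statements are equivalent.
\begin{enumerate}
\item[(a)] One of these twelve problems is \fpt.
\item[(b)] All twelve are \fpt.
\item[(c)] There are a computable function~$f$ and an algorithm that, given $t\ge1$ and an instance $(\psi,H,a)$ of \bd\ with~$H$ and~$a$ in binary, decides the instance in time $f(\abs\psi,t)\cdot H^{1/t}$.
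\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence with \bd\ follows from Theorems~\ref{thm-member}--\ref{thm-pav}. For membership in \wa, we reduce \bd\ to \textsc{Clique}. Apply Lemma~\ref{lem-digits} with $t=1$ and $B=H+1$. Create a vertex for every equation and every satisfying assignment of its at most six unknowns, and join consistent assignments of different equations. The system is solvable if and only if there is a clique with as many vertices as there are equations.

It remains to show that \bd\ is \fpt\ if and only if~(c) holds. One direction is the case $t=1$ of~(c). Conversely, suppose that \bd\ is solvable in time $f_0(\abs\psi)\cdot H^c$ for an integer~$c\ge1$. Apply Lemma~\ref{lem-digits} with~$ct$ digits and the least~$B$ such that $B^{ct}>H$. The new formula depends only on~$\psi$ and~$t$, and $B^c\le2^cH^{1/t}$. The time for computing the digits is polynomial in $\log H$ and is absorbed in the bound.
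\end{proof}

Statement~(c) would be a considerable advance in computational number theory. Applied to $y_1y_2=u_1\wedge1<y_1\le u_2$ and combined with binary search, it would factor an integer~$N$ deterministically in time $O(N^\varepsilon)$ for every $\varepsilon>0$. The best proven deterministic exponent that we know of is $1/5$~\cite{Harvey}. It would also find approximate common divisors of two integers in subexponential time for every size of the error. Outside the range of lattice methods, we know only exponential-time algorithms for that problem~\cite{HG,CN}.

In the succinct encoding, the assumption $\textsf{P}\ne\np$ already separates these three rules from those of Theorem~\ref{thm-fpt}.

\begin{corollary}\label{cor-succinct}
For SAV, NSAV, and PAV, each of the four candidate control problems is \np-hard in the succinct encoding, even if~$n$ is a suitable constant and $\abs J=1$.
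\end{corollary}

\begin{proof}
Solvability of $\alpha y_1^2+\beta y_2=\gamma$ is an instance of \bd\ with a fixed formula, $a=(\alpha,\beta,\gamma)$, and $H=\max\{\alpha,\beta,\gamma\}$. For a fixed formula, the reductions of Theorems~\ref{thm-sav} and~\ref{thm-pav} create a fixed number of votes, and the succinct encoding of their output is computable in time polynomial in $\log H$.
\end{proof}

Thus, unless $\textsf P=\np$, no algorithm can count the candidates of each type and then finish in time $f(n)\cdot(\log m)^{O(1)}$, as the usual integer programming approach would.

\subsection{Neutral Rules}

It is natural to try to refute statement~(a) by proving \wa-hardness. We show that neutrality stands in the way. The succinct encoding has only $O(2^n\log m)$ bits, so a reduction would compress instances of \textsc{Clique} drastically. The covering step below is that of Fortnow and Santhanam~\cite{FS}; see~\cite{CFM} for related lower bounds on parameterized preprocessing.

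\begin{theorem}\label{thm-neutral}
Assume nonuniform NETH. Then, for every neutral ABMV rule, none of the four candidate control problems is \wa-hard with respect to~$n$.
\end{theorem}

\begin{proof}
Suppose that a reduction maps every instance $(\Gamma,\kappa)$ of \textsc{Clique}, in time $f(\kappa)\abs\Gamma^{O(1)}$, to an equivalent control instance with at most $f(\kappa)$ votes. Fix $\kappa\ge2$. Given a $\nu$-tuple of graphs on the vertex set~$[\nu]$, apply the reduction to their disjoint union, and call the succinct encoding of the output the \emph{code} of the tuple. By neutrality, the code determines whether some graph of the tuple has a $\kappa$-clique. Codes have $O_\kappa(\log\nu)$ bits, so for large~$\nu$ there are at most~$2^\nu$ of them.

Let~$\mathcal Y$ be the set of graphs on~$[\nu]$ without a $\kappa$-clique, and let $\emptyset\ne\mathcal Y'\subseteq\mathcal Y$. Some code is shared by at least $(\abs{\mathcal Y'}/2)^\nu$ tuples over~$\mathcal Y'$, and so at least half of the graphs in~$\mathcal Y'$ occur in these tuples. Starting with $\mathcal Y'=\mathcal Y$, we record such a code, remove these graphs, and repeat. We obtain a list of at most~$\nu^2$ codes such that a graph belongs to~$\mathcal Y$ if and only if it occurs in a tuple whose code is listed. A nondeterministic circuit can guess the tuple, compute its code, and compare it with the list. Hence~$\mathcal Y$ has nondeterministic circuits of size $O_\kappa(\nu^c)$, where~$c$ does not depend on~$\kappa$.

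Let $\varepsilon>0$. The sparsification lemma~\cite{IPZ} turns a 3-CNF formula with~$s$ variables, in time $2^{\varepsilon s}s^{O(1)}$, into an equivalent disjunction of at most $2^{\varepsilon s}$ 3-CNF formulas with at most~$\lambda s$ clauses each, where~$\lambda$ depends only on~$\varepsilon$. For each of these formulas, divide the clauses evenly into~$\kappa$ parts. Create a vertex for every part and every satisfying assignment of the variables in this part, and join consistent assignments of different parts. Add isolated vertices until there are $\nu=\kappa\cdot8^{\lceil\lambda s/\kappa\rceil}$ vertices. The graph lies in~$\mathcal Y$ if and only if the formula is unsatisfiable.

For a fixed $\kappa\ge3c\lambda/\varepsilon$, we have $\nu^c=O(2^{\varepsilon s})$. Testing all the graphs thus recognizes unsatisfiability by nondeterministic circuits of size $O(2^{c'\varepsilon s})$, where~$c'$ does not depend on~$\varepsilon$. As~$\varepsilon$ is arbitrary, this contradicts nonuniform NETH.
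\end{proof}

\section{Control by Cloning Candidates}

We now remove the bound on the supply of candidates. The problem below is the approval analogue of cloning at zero cost~\cite{EFS}. To give a candidate~$c$ \emph{multiplicity} $x_c\ge1$ is to replace it by~$x_c$ candidates, each approved by exactly the voters who approved~$c$. We say that~$c$ is \emph{cloned} if $x_c\ge2$. The score of~$c$ then means the common score of these candidates.

\EPP{Constructive (Destructive) Control by Cloning}
{An election $(C,V)$, an integer $k\le\abs C$, and a candidate $p\in C$.}
{Can the candidates in $C\setminus\{p\}$ be given multiplicities so that~$p$ is in every (respectively, no) winning $k$-committee?}

\begin{theorem}\label{thm-clone-d}
For SAV and every fixed $k\ge1$, \textsc{Destructive Control by Cloning} is undecidable.
\end{theorem}

\begin{proof}
Let~$\Phi$ be as in Lemma~\ref{lem-unbounded} with $b_0=2$, let~$G$ be its number of terms, and let $M=4G$. Create candidates $p,r,q_1,\dots,q_{k-1}$, and one \emph{variable candidate} for each variable of~$\Phi$. Let~$x$ be the vector of multiplicities of the variable candidates. We create the following votes.
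\begin{itemize}
\item For each term $\pm1/(b+x_S)$, one vote approving the variable candidates in~$S$ and $b-1$ new \emph{dummies}. It also approves~$r$ if the term is positive, and~$p$ otherwise. Let $e\ge2$ be the total number of dummies.
\item For each dummy~$u$, we create~$2M$ votes $\{r,u\}$ and~$M$ votes $\{p\}$.
\item For each $i\in[k-1]$, we create~$2eM$ votes $\{q_i\}$.
\end{itemize}
The score of~$p$ always lies in $[eM,eM+G]$. Dummies and variable candidates have score at most $M+G<eM$. The candidate~$q_i$ beats~$p$ if and only if it is not cloned. If~$r$ or a dummy is cloned, the score of~$r$ is at most $eM-M/3+G<eM$. Otherwise, the score of~$r$ minus that of~$p$ is $\Phi(x)$. Therefore~$k$ candidates beat~$p$ if and only if no candidates other than variable candidates are cloned and $\Phi(x)>0$.
\end{proof}

In the constructive case, we must stop the chair from weakening the rivals of~$p$ by cloning them. This can be done as soon as there is a second seat.

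\begin{theorem}\label{thm-clone-c}
For SAV, \textsc{Constructive Control by Cloning} is decidable for $k=1$ and undecidable for every fixed $k\ge2$.
\end{theorem}

\begin{proof}
Let $k=1$. Multiplicities~$x$, with $x_p=1$, succeed if and only if
\begin{equation}\label{eq-real}
\sum_{v\in V:\,p\in v,\,c\notin v}\frac1{x_v}>\sum_{v\in V:\,c\in v,\,p\notin v}\frac1{x_v}\qquad\text{for all }c\ne p,
\end{equation}
where $x_v=\sum_{c'\in v}x_{c'}$. Suppose that~\eqref{eq-real} has a solution in positive reals, with~$x_p$ arbitrary. The inequalities are strict and homogeneous, so there is also a solution in positive integers. Lowering~$x_p$ to~$1$ does not decrease the left-hand sides and does not change the right-hand sides. Hence control is possible if and only if~\eqref{eq-real} is solvable in positive reals, which is decidable~\cite{Tarski}.

Now let $k\ge2$. Let~$\Phi$ be as in Lemma~\ref{lem-unbounded} with $b_0=k+1$, and let~$G$ be its number of terms. Create candidates~$p$ and~$r$, a set~$Z$ of $k-1$ candidates, and the variable candidates, whose multiplicities we again denote by~$x$. We create the following votes.
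\begin{itemize}
\item For each term $+1/(b+x_S)$, one vote approving~$p$,~$Z$, the variable candidates in~$S$, and $b-k\ge1$ new \emph{rivals}.
\item For each term $-1/(b+x_S)$, one vote approving~$r$, the variable candidates in~$S$, and $b-1$ new rivals.
\item Let~$R$ consist of~$r$ and all rivals, and let $e=\abs R\ge4$. For each $c\in R$, we create $(k+e-1)M$ votes $\{p\}\cup Z\cup(R\setminus\{c\})$ and~$kM$ votes $Z\cup\{c\}$. The integer $M\ge G$ is fixed below.
\end{itemize}
Every vote approving~$p$ approves~$Z$. So the chair succeeds if and only if no member of~$Z$ is cloned and~$p$ beats all other candidates outside~$Z$. Assume that no member of~$Z$ is cloned.

Suppose that some member of~$R$ is cloned. Let $c\in R$ have the smallest multiplicity~$y$, and let~$Y$ be the total multiplicity of $R\setminus\{c\}$. Then $Y\ge e$ and $y\le Y/(e-1)$. Each vote of a positive term approves at least $k+y$ candidates. Hence the score of~$p$ minus that of~$c$ is at most
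\[
M\left(\frac{k+e-1}{k+Y}-\frac k{k-1+y}\right)+\frac G{k+y}\le\frac{M\theta(Y)+G}{k-1+y},
\]
where
\[
\theta(Y)=\frac{k+e-1}{e-1}\cdot\frac{(k-1)(e-1)+Y}{k+Y}-k .
\]
We have $\theta(e-1)=0$, and~$\theta$ is strictly decreasing because $(k-1)(e-1)>k$. So $\theta(Y)\le\theta(e)<0$. We fix $M>G/\abs{\theta(e)}$. Then~$c$ beats~$p$, and the chair fails.

Suppose that no member of~$R$ is cloned. The votes of the third item give exactly~$eM$ points to~$p$ and to each member of~$R$. Thus~$p$ beats~$r$ if and only if $\Phi(x)>0$. In that case,~$p$ also beats the rivals from negative terms, whose scores are at most that of~$r$. It beats the rivals from positive terms because there are at least two such terms, and it beats the variable candidates because $G<eM$. So control is possible if and only if $\Phi(x)>0$ for some~$x$.
\end{proof}

In the undecidable cases, it follows that no computable function of the election bounds the number of clones that a successful chair needs.

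\section{Concluding Remarks}

\subsection{Summary of Our Main Contribution}

With few voters, the six nonsequential rules of~\cite{YangA,YangB} fall into two classes. Candidate control for AV, ABCCV, and MAV is a problem of linear arithmetic and is \fpt. Candidate control for SAV, NSAV, and PAV is equivalent to solving polynomial constraints over bounded integers. For SAV, unlimited cloning is undecidable, apart from the constructive single-winner case.

\subsection{Remarks on the Assumptions}

In the succinct encoding, the two classes differ unless $\textsf P=\np$. In the standard encoding, we have not excluded \fpt-algorithms for the second class under a standard hypothesis. Theorem~\ref{thm-main} identifies the number-theoretic statement on which their existence depends, and Theorem~\ref{thm-neutral} shows that, under nonuniform NETH, no \wa-hardness proof can decide the matter. If statement~(c) of Theorem~\ref{thm-main} is false and nonuniform NETH holds, then the twelve problems lie in \wa\ and are neither \fpt\ nor \wa-hard.

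\subsection{Future Research}

The main open question is whether statement~(c) contradicts the exponential time hypothesis. One would also like to know which Thiele's rules behave like PAV and which like ABCCV. Finally, sequential rules with a fixed tie-breaking order are not neutral, and our results do not cover them.

\begin{thebibliography}{99}\small
\bibitem{AM} L.~Adleman and K.~Manders. Diophantine complexity. In \emph{FOCS}, 1976.
\bibitem{BTT} J.~Bartholdi, C.~Tovey, and M.~Trick. How hard is it to control an election? \emph{Math. Comput. Model.}, 16, 1992.
\bibitem{CGIMPS} M.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and S.~Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In \emph{ITCS}, 2016.
\bibitem{CFNT} J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon. Elections with few voters: Candidate control can be easy. \emph{J. Artif. Intell. Res.}, 60, 2017.
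\bibitem{CFM} Y.~Chen, J.~Flum, and M.~M\"uller. Lower bounds for kernelizations and other preprocessing procedures. \emph{Theory Comput. Syst.}, 48, 2011.
\bibitem{CN} Y.~Chen and P.~Nguyen. Faster algorithms for approximate common divisors: Breaking fully-homomorphic-encryption challenges over the integers. In \emph{EUROCRYPT}, 2012.
\bibitem{Cooper} D.~Cooper. Theorem proving in arithmetic without multiplication. \emph{Machine Intelligence}, 7, 1972.
\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{DEFPR} R.~Downey, V.~Estivill-Castro, M.~Fellows, E.~Prieto, and F.~Rosamond. Cutting up is hard to do: The parameterized complexity of $k$-cut and related problems. \emph{Electron. Notes Theor. Comput. Sci.}, 78, 2003.
\bibitem{EFS} E.~Elkind, P.~Faliszewski, and A.~Slinko. Cloning in elections: Finding the possible winners. \emph{J. Artif. Intell. Res.}, 42, 2011.
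\bibitem{FS} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.}, 77, 2011.
\bibitem{Harvey} D.~Harvey. An exponent one-fifth algorithm for deterministic integer factorisation. \emph{Math. Comp.}, 90, 2021.
\bibitem{HHR} E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Anyone but him: The complexity of precluding an alternative. \emph{Artif. Intell.}, 171, 2007.
\bibitem{HG} N.~Howgrave-Graham. Approximate integer common divisors. In \emph{CaLC}, 2001.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{KT} M.~Kouteck\'y and N.~Talmon. Multi-party campaigning. In \emph{AAAI}, 2021.
\bibitem{MA} K.~Manders and L.~Adleman. NP-complete decision problems for binary quadratics. \emph{J. Comput. Syst. Sci.}, 16, 1978.
\bibitem{Mat} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
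\bibitem{MPRZ} R.~Meir, A.~Procaccia, J.~Rosenschein, and A.~Zohar. Complexity of strategic behavior in multi-winner elections. \emph{J. Artif. Intell. Res.}, 33, 2008.
\bibitem{NR} M.~Neveling and J.~Rothe. The complexity of cloning candidates in multiwinner elections. In \emph{AAMAS}, 2020.
\bibitem{Onn} S.~Onn. \emph{Nonlinear Discrete Optimization}. European Mathematical Society, 2010.
\bibitem{SS} \v{S}.~Schierreich and K.~Sornat. Algorithms for candidate control in greedy participatory budgeting rules. arXiv:2607.25723, 2026.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{YangA} Y.~Yang. Complexity of manipulating and controlling approval-based multiwinner voting. In \emph{IJCAI}, 2019. Full version: arXiv:2302.11291.
\bibitem{YangB} Y.~Yang. On the parameterized complexity of controlling approval-based multiwinner voting: Destructive model \& sequential rules. arXiv preprint, April 2023.
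\end{thebibliography}

\end{document}
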